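\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sub}{\subseteq}
\newcommand{\ind}{\mathbin{\bot}}
\newcommand{\fin}{\models_{\rm FIN}}
\newcommand{\der}{\vdash_{\mathfrak{I}}}
\newcommand{\ax}[1]{\mathcal{R}{#1}}

\begin{document}

\title{A Short Proof that Finite Implication of Keys and Independence Atoms Has No $k$-ary Axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Keys say that the rows of a table can be identified, and independence atoms say that values combine freely. Hannula, Kontinen and Link proved that finite implication for keys and unary independence atoms has no $k$-ary axiomatization for any $k$, where inferences stay within the given schema. Their proof builds counterexamples of factorial size by induction. We give a short proof in which every counterexample is an explicit table of zeros and ones with two or four rows. It yields the same bound on the number of premises, and it also covers independence atoms of any arity. Independently, we reprove their axiomatization of general implication for keys and unary independence atoms, using a counterexample in closed form.
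\end{abstract}

\section{Introduction}

Keys and independence atoms constrain a database relation from opposite sides. The key $k(X)$ allows each combination of values on $X$ to occur at most once. The independence atom $X\ind Y$ requires each occurring $X$-value to meet each occurring $Y$-value at least once. For example, if a timetable satisfies both $k(\mathit{room},\mathit{hour})$ and $\mathit{room}\ind\mathit{hour}$, then it is a full grid, and its size is the number of rooms times the number of hours. Either class of constraints alone has a finite axiomatization \cite{GPP,KLV,Thalheim}. Together they allow counting arguments that no bounded set of rules can capture. More precisely, Hannula, Kontinen and Link \cite{HKL14} (see also the journal article \cite{HKL16}) proved the following for keys and unary independence atoms.
\begin{itemize}
\item General implication has a finite, $2$-ary axiomatization.
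\item Finite implication differs from general implication.
\item Finite implication has no $k$-ary axiomatization for any $k$, and this remains true with independence atoms of any arity.
\end{itemize}
Here, as in their work, an inference uses only the attributes of the given schema. The third result takes up most of \cite{HKL14}, and our main contribution is a short proof of it (Theorem~\ref{thm:main}). We reprove the other two as well, but the main proof does not depend on them.

The argument of \cite{HKL14} places keys and independence atoms alternately on the edges of an even cycle, and deduces one more \emph{key} by counting. Every superset of a new key is again a consequence, and all these new consequences must be refuted once a premise is removed. This is the costly step. Lemma~3 of \cite{HKL14} carries it out by building, column after column, a relation with $(m+3)!$ rows, where $m$ is the number of independent pairs inside the superset. Three further lemmas treat the remaining cases.

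We avoid this step by changing the implication. We assume that \emph{all} edges of the cycle are keys and that all edges but one are independent, and we deduce the missing \emph{independence atom}. Up to symmetry, this atom is the only consequence that does not already follow from a single premise, as four-row relations show. Hence only one atom has to be refuted when the premises on an edge are removed, and this takes two or four rows. As in \cite{HKL14}, a schema with an even number $n\geq 4$ of attributes forces a rule with at least $n$ premises.

Several ingredients come from earlier work. The even cycle and the idea of counting around it are from \cite{HKL14}, and alternating two-row relations like those of our Lemma~\ref{lem:edges} occur in Lemmas~5 and~6 there. The general plan, a cyclic implication with one counterexample for each missing link, was used by Casanova, Fagin and Papadimitriou \cite{CFP} for functional and inclusion dependencies. Our four-row relations are built from Bernstein's classical pairwise independent bits $x$, $y$, $x+y$; parity constructions also appear in \cite{GPP}. The relation in Sect.~\ref{sec:general} adapts the linear construction of orthogonal Latin squares \cite{Bose}, with operators in place of scalars.

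The approach of \cite{HKL14} was later carried over to functional dependencies with independence atoms \cite[Theorem~11]{HKL21} and to probabilistic dependencies \cite{Hirvonen}. Our proof also gives the first of these results (Remark~\ref{rem:fd}).

\section{Preliminaries}

\subsection{Definitions}

A \emph{relation schema} $R$ is a finite set of attributes, each with a countably infinite domain. Only equality of values matters, so we may fill a column from any countable set. A \emph{tuple} over $R$ assigns a value to each attribute, and a \emph{relation} is a set of tuples. For $X\sub R$, the restriction of a tuple $t$ to $X$ is $t(X)$, and $r(X):=\{t(X):t\in r\}$. We abbreviate $X\cup Y$ to $XY$ and $\{A\}$ to $A$.

\subsection{Independence Atoms and Key Dependencies}

The \emph{$R$-constraints} are the keys $k(X)$ and the independence atoms $X\ind Y$ with $X,Y\sub R$. Their meaning is as follows.
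\begin{itemize}
\item $r\models k(X)$ if no two distinct tuples of $r$ agree on $X$.
\item $r\models X\ind Y$ if for all $t,t'\in r$ some tuple of $r$ agrees with $t$ on $X$ and with $t'$ on $Y$.
\end{itemize}
The atom $X\ind Y$ is \emph{unary} if $|X|=|Y|=1$. It is \emph{trivial} if $X$ or $Y$ is empty, and then it always holds. The atom $X\ind X$ says that $X$ is constant.

The natural map $r(XY)\to r(X)\times r(Y)$ is injective, and $X\ind Y$ says that it is onto. Thus for finite $r$,
\begin{equation}\label{eq:count}
\begin{aligned}
r\models k(X) &\iff |r(X)|=|r|,\\
r\models X\ind Y &\iff |r(XY)|=|r(X)|\cdot|r(Y)|.
\end{aligned}
\end{equation}

\subsection{Implication Problems}

Let $\Sigma\cup\{\phi\}$ be a set of $R$-constraints. \emph{General implication}, $\Sigma\models\phi$, means that $\phi$ holds in all relations over $R$ that satisfy $\Sigma$. \emph{Finite implication}, $\Sigma\fin\phi$, means the same for finite relations.

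An \emph{inference} of $\phi$ from $\Sigma$ by a set of rules $\mathfrak{R}$ is a finite sequence of $R$-constraints ending in $\phi$, in which each member lies in $\Sigma$ or is obtained from earlier members by a rule. If there is one, we write $\Sigma\vdash_{\mathfrak{R}}\phi$. For either kind of implication, $\mathfrak{R}$ is \emph{sound} if it infers only implied constraints, \emph{complete} if it infers all of them, and an \emph{axiomatization} if it is both. In particular, in each application of a sound rule the premises imply the conclusion. We call $\mathfrak{R}$ \emph{$k$-ary} if no rule has more than $k$ premises.

\section{The General Implication Problem}\label{sec:general}

Table~\ref{tab:rules} lists the rules $\mathfrak{I}$ of \cite{HKL14}. Their completeness is proved there by an infinite sequence of extensions of a two-row relation. We write down a counterexample directly. Nothing in this section is used in Sect.~\ref{sec:finite}.

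\begin{table}[h]
\[
\begin{array}{c@{\qquad}c@{\qquad}c}
\dfrac{}{\emptyset\ind X}\;(\ax1) &
\dfrac{X\ind Y}{Y\ind X}\;(\ax2) &
\dfrac{X\ind X\quad Y\ind Z}{XY\ind Z}\;(\ax3)\\[3ex]
\dfrac{X\ind YZ}{X\ind Y}\;(\ax4) &
\dfrac{X\ind Y\quad XY\ind Z}{X\ind YZ}\;(\ax5) &
\dfrac{}{k(R)}\;(\ax6)\\[3ex]
\dfrac{k(X)}{k(XY)}\;(\ax7) &
\dfrac{X\ind X\quad k(XY)}{k(Y)}\;(\ax8) &
\dfrac{X\ind Y\quad k(X)}{Y\ind Y}\;(\ax9)
\end{array}
\]
\caption{The rules $\mathfrak{I}$ of Hannula, Kontinen and Link}\label{tab:rules}
\end{table}

\begin{theorem}[\cite{HKL14}]\label{thm:general}
If $\Sigma\cup\{\phi\}$ is a set of keys and unary independence atoms over $R$, then $\Sigma\der\phi$ if and only if $\Sigma\models\phi$.
\end{theorem}

\begin{proof}
For the soundness of $\ax5$, apply the first premise to $t,t'$, and the second to the resulting tuple and $t'$. For $\ax9$, a tuple that agrees with $t$ on the key $X$ and with $t'$ on $Y$ is $t$ itself, so $t(Y)=t'(Y)$. The other rules are immediate.

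For completeness, suppose that $\phi$ is not derivable from $\Sigma$. Partition $R$ into
\[
C:=\{A:\Sigma\der A\ind A\},\quad K:=\{A\notin C:\Sigma\der k(A)\},\quad L:=R\setminus CK.
\]
The rules give the following facts.
\begin{itemize}
\item[(a)] Every unary atom with an attribute in $C$ is derivable ($\ax1$, $\ax3$, $\ax2$).
\item[(b)] If $k(X)$ is derivable and $X\sub CY$, then $k(Y)$ is derivable ($\ax7$, and then $\ax8$ for each attribute of $C\setminus Y$).
\item[(c)] If $A\ind B\in\Sigma$ and $A,B\notin C$, then $A\neq B$ and $A,B\in L$ ($\ax2$, $\ax9$).
\item[(d)] $k(\emptyset)$ is not derivable. Otherwise $\ax7$ would give all keys, and $\ax1$ and $\ax9$ would give $C=R$ and hence, by (a), all unary atoms.
\end{itemize}

Let $D$ be the set of attributes in $\phi$. We choose a countable $\mathbb{Q}$-vector space $W$ and a linear map $S\colon W\to W$.
\begin{itemize}
\item[(i)] If $\phi$ is a key, let $W:=\mathbb{Q}[z]$ and let $S$ be differentiation. Then $S$ is surjective and $S1=0$.
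\item[(ii)] If $\phi$ is an independence atom, let $W$ be the ring of rational functions in $\mathbb{Q}(z)$ with no pole at $0$, and let $S$ be multiplication by $z$. Then $S$ is injective but not surjective.
\end{itemize}
For rational $\lambda\neq0$, the map $S-\lambda\,\mathrm{id}$ is bijective. Indeed, in case (i) it preserves degrees, and in case (ii) $z-\lambda$ is a unit.

Write $R=\{A_1,\dots,A_m\}$. Put $T_i:=iS$ if $A_i\in D$, and $T_i:=i\,\mathrm{id}$ otherwise. Let $r:=\{t_{f,g}:f,g\in W\}$, where
\[
t_{f,g}(A_i):=\begin{cases}
0 & \text{if } A_i\in C,\\
(f,g) & \text{if } A_i\in K,\\
f+T_i\,g & \text{if } A_i\in L.
\end{cases}
\]
For distinct $A_i,A_j\in L$, the map $\pi_{ij}\colon(f,g)\mapsto(f+T_ig,\,f+T_jg)$ on $W^2$ is injective, or surjective, exactly when $T_i-T_j$ is. So $\pi_{ij}$ is bijective if $A_iA_j\not\sub D$. If $A_iA_j\sub D$, it is surjective in case (i), and injective but not surjective in case (ii).

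\emph{The independence atoms of $\Sigma$ hold.} Those with an attribute in $C$ hold because that column is constant. By (c), any other is $A_i\ind A_j$ with distinct $A_i,A_j\in L$. In case (ii) we have $A_iA_j\not\sub D$, since otherwise $\phi$ would be this atom up to $\ax2$. So $\pi_{ij}$ is surjective in both cases.

\emph{The keys of $\Sigma$ hold.} Let $k(X)\in\Sigma$. If $X$ meets $K$, the values on $X$ determine $(f,g)$. Otherwise $k(X\cap L)$ is derivable by (b), so $|X\cap L|\geq2$ by (d) and the definition of $K$. In case (i), moreover, $X\cap L\not\sub D$ by $\ax7$. In both cases $\pi_{ij}$ is therefore injective for some distinct $A_i,A_j\in X\cap L$, and again the values on $X$ determine $(f,g)$.

\emph{The constraint $\phi$ fails.} In case (i), $D\cap K=\emptyset$ by $\ax7$, so $t_{0,0}$ and $t_{0,1}$ agree on $D$. They differ on every attribute outside $CD$, and there is such an attribute by $\ax6$ and (b). In case (ii), let $\phi=A_i\ind A_j$. By (a), neither column is constant. So $\phi$ fails if $i=j$, and by the soundness of $\ax9$ it fails if $A_i$ or $A_j$ lies in $K$. Otherwise $r(A_i)=r(A_j)=W$, and $\phi$ fails because $\pi_{ij}$ is not surjective.\qed
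\end{proof}

\section{The Finite Implication Problem}\label{sec:finite}

Fix an even number $n\geq4$ and let $R_n:=\{A_1,\dots,A_n\}$, with $A_{n+1}:=A_1$. We call the sets $E_i:=A_iA_{i+1}$, for $1\leq i\leq n$, the \emph{edges}. Put
\[
\Delta_n:=\{k(E_i):1\leq i\leq n\}\cup\{A_i\ind A_{i+1}:1\leq i<n\},\qquad \phi_n:=A_n\ind A_1.
\]
Subsection~\ref{sec:sep} shows that $\phi_n$ follows from $\Delta_n$ in finite relations, though not in general. Subsection~\ref{sec:nonax} shows that inferring it takes a rule with at least $n$ premises.

\subsection{Separating Finite from General Implication}\label{sec:sep}

\begin{lemma}\label{lem:fin}
$\Delta_n\fin\phi_n$.
\end{lemma}

\begin{proof}
Let $r\models\Delta_n$ be finite and, without loss of generality, non-empty. Put $a_i:=|r(A_i)|$. By \eqref{eq:count}, $a_ia_{i+1}=|r|$ for all $i<n$, so $a_1=a_3=\dots=a_{n-1}$. Hence $a_na_1=a_na_{n-1}=|r|=|r(E_n)|$, that is, $r\models\phi_n$.\qed
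\end{proof}

\begin{lemma}\label{lem:inf}
$\Delta_n\not\models\phi_n$.
\end{lemma}

\begin{proof}
Take all arithmetic progressions $(x+y,x+2y,\dots,x+ny)$ with $x,y\in\mathbb{Z}$. Any two terms determine the progression, and two consecutive terms can be arbitrary integers, so $\Delta_n$ holds. The first and last terms are congruent modulo $n-1\geq 3$, so $\phi_n$ fails.\qed
\end{proof}

\begin{corollary}[\cite{HKL14}]
Finite and general implication differ for the class of keys and unary independence atoms.
\end{corollary}

\subsection{Non-axiomatizability of Finite Implication}\label{sec:nonax}

For each edge $E_i$, let $\Gamma_i$ consist of the keys $k(X)$ with $E_i\sub X\sub R_n$, the atoms $A_i\ind A_{i+1}$ and $A_{i+1}\ind A_i$, and all trivial atoms. A relation satisfies $\Gamma_i$ as soon as it satisfies $k(E_i)$ and $A_i\ind A_{i+1}$.

For $D\sub R_n$, let $r_D:=\{t_{xy}:x,y\in\{0,1\}\}$, where
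\[
t_{xy}(A_i):=\begin{cases}
(x+y)\bmod 2 & \text{if } A_i\in D,\\
x & \text{if } A_i\notin D \text{ and $i$ is odd},\\
y & \text{if } A_i\notin D \text{ and $i$ is even}.
\end{cases}
\]
Any two of the three expressions take each pair of values in $\{0,1\}^2$ exactly once. Since $n$ is even, the two columns of an edge carry different expressions unless both lie in $D$. Therefore
\begin{equation}\label{eq:four}
E_i\not\sub D\quad\Longrightarrow\quad |r_D|=4\ \text{ and }\ r_D\models\Gamma_i.
\end{equation}

We first show that each finite consequence of $\Delta_n$ can be charged to one edge.

\begin{lemma}\label{lem:local}
Let $\sigma$ be a key or an independence atom of any arity over $R_n$. If $\Delta_n\fin\sigma$, then $\sigma\in\Gamma_i$ for some $i$.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ lies in no $\Gamma_i$. We find a set $D$ that includes no edge and has $r_D\not\models\sigma$. This suffices, because then $r_D\models\Delta_n$ by \eqref{eq:four}.
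\begin{itemize}
\item If $\sigma=k(X)$, take $D:=X$. The distinct tuples $t_{00}$ and $t_{11}$ agree on $X$.
\item If $\sigma=A\ind B$, possibly with $A=B$, take $D:=AB$. The columns $A$ and $B$ are equal and not constant, so $\sigma$ fails.
\item Otherwise $\sigma=X\ind Y$, where both sides are non-empty and one of them, say $Y$, contains distinct attributes $A$ and $B$. Take $D:=A$. Then $A$ and $B$ carry different expressions, so $|r_D(X)|\cdot|r_D(Y)|\geq2\cdot4>|r_D|$, and $\sigma$ fails by \eqref{eq:count}.\qed
\end{itemize}
\end{proof}

Next we show that no edge can be spared. Let $\Phi:=\{A_n\ind A_1,\ A_1\ind A_n\}$.

\begin{lemma}\label{lem:edges}
For each $1\leq j\leq n$ there is a relation $s_j$ with at most four tuples that violates both atoms of $\Phi$ and satisfies $\Gamma_i\setminus\Phi$ for all $i\neq j$.
\end{lemma}

\begin{proof}
For $j=n$, take $s_n:=r_{E_n}$. The columns $A_n$ and $A_1$ are equal and not constant, and \eqref{eq:four} applies to all other edges.

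For $j<n$, let $s_j$ consist of the all-zero tuple and the tuple $u_j$ given by
\[
u_j(A_i):=\begin{cases}
i\bmod 2 & \text{if } i\leq j,\\
(i+1)\bmod 2 & \text{if } i>j
\end{cases}
\]
(see Fig.~\ref{fig:u}). If $i\notin\{j,n\}$, then $u_j$ has one $0$ and one $1$ on $E_i$. So one column of $E_i$ is constant and the other separates the two tuples, which gives $s_j\models\Gamma_i$. On $E_n$ the two tuples read $00$ and $11$. So $k(E_n)$ holds, and with it $\Gamma_n\setminus\Phi$, while both atoms of $\Phi$ fail.\qed
\end{proof}

\begin{figure}[h]
\[
\begin{array}{c|cccccc}
 & A_1 & A_2 & A_3 & A_4 & A_5 & A_6\\ \hline
u_1 & \mathbf{1} & \mathbf{1} & 0 & 1 & 0 & 1\\
u_2 & 1 & \mathbf{0} & \mathbf{0} & 1 & 0 & 1\\
u_3 & 1 & 0 & \mathbf{1} & \mathbf{1} & 0 & 1\\
u_4 & 1 & 0 & 1 & \mathbf{0} & \mathbf{0} & 1\\
u_5 & 1 & 0 & 1 & 0 & \mathbf{1} & \mathbf{1}
\end{array}
\]
\caption{The tuples $u_j$ for $n=6$, with the edge $E_j$ in bold}\label{fig:u}
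\end{figure}

We can now prove Theorem~4 and Corollary~2 of \cite{HKL14} together.

\begin{theorem}\label{thm:main}
Let $n\geq4$ be even. Every inference of $\phi_n$ from $\Delta_n$ over $R_n$, by rules that are sound for finite implication, has a step with at least $n$ premises. Consequently, finite implication has no $k$-ary axiomatization for any $k$, either for keys and unary independence atoms or for keys and arbitrary independence atoms.
\end{theorem}

\begin{proof}
Let $\sigma$ be the first member of the inference that lies in $\Phi$. Since $\sigma\notin\Delta_n$, it is obtained by a rule from earlier members. These premises are finite consequences of $\Delta_n$ outside $\Phi$. By Lemma~\ref{lem:local}, we can choose for each of them an index $i$ such that it lies in $\Gamma_i\setminus\Phi$. If there are fewer than $n$ premises, some index $j$ is never chosen. By Lemma~\ref{lem:edges}, the finite relation $s_j$ then satisfies all the premises and violates $\sigma$, contrary to soundness.

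Given $k$, take an even $n\geq4$ with $n>k$. The set $\Delta_n\cup\{\phi_n\}$ consists of keys and unary atoms, and $\Delta_n\fin\phi_n$ by Lemma~\ref{lem:fin}. By the first part, no sound $k$-ary set of rules for either class infers $\phi_n$ from $\Delta_n$.\qed
\end{proof}

\begin{remark}\label{rem:fd}
The proof also applies to functional dependencies $X\to Y$, which say that tuples agreeing on $X$ agree on $Y$. Replace each key $k(E_i)$ of $\Delta_n$ by the equivalent set $\{E_i\to A:A\in R_n\}$, and add to $\Gamma_i$ all $X\to Y$ with $Y\sub X$ or $E_i\sub X$. These follow from $k(E_i)$, so \eqref{eq:four} and Lemma~\ref{lem:edges} are unaffected. If $X\to Y$ lies in no $\Gamma_i$, then $X$ includes no edge, and $X\to Y$ fails in $r_X$ because $t_{00}$ and $t_{11}$ agree exactly on $X$. So Lemma~\ref{lem:local} holds as well. Hence finite implication for functional dependencies and (unary or arbitrary) independence atoms has no $k$-ary axiomatization, as shown in \cite{HKL21}.
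\end{remark}

\section{Conclusion}

We have given a short proof that finite implication for keys and unary independence atoms has no $k$-ary axiomatization. Once the conclusion of the cyclic implication is an independence atom rather than a key, the proof needs only one counting identity, relations with two or four rows, and the pigeonhole principle. The closure theorem of \cite[Theorem~3]{HKL14}, which concerns the particular premise sets chosen there, is neither used nor reproved. Our arguments do not address the two questions that end \cite{HKL14}: whether general implication is finitely axiomatizable with independence atoms of any arity, and whether finite implication is decidable.

\begin{thebibliography}{9}

\bibitem{Bose}
Bose, R.C.: On the application of the properties of Galois fields to the problem of construction of hyper-Graeco-Latin squares. Sankhy\=a 3(4), 323--338 (1938)

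\bibitem{CFP}
Casanova, M.A., Fagin, R., Papadimitriou, C.H.: Inclusion dependencies and their interaction with functional dependencies. J. Comput. Syst. Sci. 28(1), 29--59 (1984)

\bibitem{GPP}
Geiger, D., Paz, A., Pearl, J.: Axioms and algorithms for inferences involving probabilistic independence. Inf. Comput. 91(1), 128--141 (1991)

\bibitem{HKL14}
Hannula, M., Kontinen, J., Link, S.: On independence atoms and keys. arXiv:1404.4468 (2014)

\bibitem{HKL16}
Hannula, M., Kontinen, J., Link, S.: On the finite and general implication problems of independence atoms and keys. J. Comput. Syst. Sci. 82(5), 856--877 (2016)

\bibitem{HKL21}
Hannula, M., Kontinen, J., Link, S.: On the interaction of functional and inclusion dependencies with independence atoms. arXiv:2101.02466 (2021)

\bibitem{Hirvonen}
Hirvonen, M.: The implication problem for functional dependencies and variants of marginal distribution equivalences. arXiv:2312.03579 (2023)

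\bibitem{KLV}
Kontinen, J., Link, S., V\"a\"an\"anen, J.: Independence in database relations. In: WoLLIC 2013. LNCS, vol. 8071, pp. 179--193. Springer (2013)

\bibitem{Thalheim}
Thalheim, B.: Dependencies in Relational Databases. Teubner (1991)

\end{thebibliography}

\end{document}
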